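# How much does the nuclear norm relaxation of the densest submatrix problem lose?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nuclear norm relaxation of the densest submatrix problem studied by Bombina and Ames. We ask how far its recovery guarantee can be improved, by a sharper analysis or by another nondecreasing function of the singular values, convex or not.

For a planted $m\times n$ block whose sides tend to infinity and are at most half those of the matrix, we give a recovery condition that is necessary and sufficient up to an absolute constant, at all densities and aspect ratios. The necessity holds for every such penalty, and even for an exact rank-one constraint.

For an all-ones block with growing sides in an $N\times N$ background of density $p$, where $N^{-o(1)}\le Np=(b+o(1))\log N$, we find a transition at an explicit constant $b_*\approx14.9$. If $b<b_*$, the relaxation loses nothing: with high probability it succeeds exactly when $mn$ exceeds the maximum degree $\Delta$ of the background, and otherwise every such penalty fails. If $b>b_*$, its threshold is $mn\sim(3\pi/8)^2Np$, while that of the rank-one program remains $\Delta$. The relaxation has the same thresholds for planted cliques of growing size, with $\Delta+1$ in place of $\Delta$.

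## 1 Introduction

We consider the *densest submatrix problem*: given a binary $M\times N$ matrix, find an $m\times n$ submatrix with as many ones as possible. Building on [2, 3], Bombina and Ames [6] formulate it as a rank-one program and replace the rank by the nuclear norm. They prove that this relaxation recovers a planted block of density $q$ from a background of density $p<q$ when $q-p$ is large enough. For fixed densities their condition requires $\min\{m,n\}=\Omega(\sqrt N\log N)$, where $N\ge M$. In sparse noise it requires $\min\{m,n\}=\Omega((\log N)^{3/2})$. They ask whether the condition is necessary. The extension of Olanubi, Agar and Ames [13] to many planted blocks retains logarithmic factors of the same kind.

Converse results are known for related convex programs. Vinayak, Oymak and Hassibi [17] and Chen and Xu [8] give conditions under which nuclear norm programs for graph clustering fail. For a planted clique in sparse noise, the sufficient condition of [8] asks for size $\Omega(\log N)$. Hajek, Wu and Xu [10] give necessary and sufficient conditions, matching up to constants, for a semidefinite program on graphs of average degree $\Omega(\log N)$. Each of these converses concerns a particular convex program, and leaves open whether a tighter surrogate for rank would do much better.

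We show that in the formulation of [6] it would not. That formulation prescribes the area $mn$ of the block but not its shape, so the planted block competes with long, thin blocks in the noise. For blocks with growing sides, these competitors defeat the unrelaxed rank-one program within a constant factor of where the relaxation fails. For an all-ones block in a square background of average degree between $N^{-o(1)}$ and $(b_*-\varepsilon)\log N$, the two programs fail at the same integer value of $mn$.

Several ingredients come from earlier work.

- The largest all-ones submatrices of a random matrix are known to be thin [9, 15]. We need thin submatrices of every prescribed density.
- The entropy conditions in Theorem 3.1, and the exchange argument for their necessity, follow [8, 10].
- Treating nodes of high degree as separate stars is standard for the spectra of sparse graphs [11, 1]. The transition that Alt, Ducatez and Knowles [1] find for the extreme eigenvalues is an analogue of ours, with a different constant.
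- Polynomials in the adjacency matrix are used to bound the Lovász theta function in [5]; see [14] for recent sharp bounds on dense random graphs.
- The constant $8/(3\pi)$ comes from the energy of a random graph [12].

We state our result for cliques in Section 2 and our results for submatrices in Section 3. The proofs are in Section 4, with technical lemmas deferred to the appendices. An event holds *with high probability* (w.h.p.) if its probability tends to one.

## 2 Relaxation of the Densest $k$-Subgraph Problem and the Exact Threshold for a Planted Clique

Let $A$ be the adjacency matrix of an $N$-node graph plus the identity, and let $J$ be the all-ones matrix. After its slack variable is eliminated, the relaxation of [6] reads
$$\min\ \|X\|_*+\gamma\langle J-A,X\rangle\quad\text{s.t.}\quad \langle J,X\rangle=k^2,\quad 0\le X\le J. \tag{2.1}$$
The inequalities are entrywise and $\gamma>0$. A program *recovers* a planted block if the indicator matrix $X^*$ of the block is its unique optimal solution.

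A *spectral penalty* is a function of the singular values of $X$ that is nondecreasing in each of them and finite at $X^*$. Examples are the rank, the Schatten norms and quasi-norms, and $\log\det(I+X^TX)$.

**Definition 2.1.** The noise is *sparse with parameter $b\in[0,\infty)$* if $d=Np$ satisfies $d\ge N^{-o(1)}$ and $d/\log N\to b$. For $b>0$, let $\alpha(b)>1$ solve $b(\alpha\log\alpha-\alpha+1)=1$. Put
$$\alpha_*=\Big(\frac{3\pi}{8}\Big)^2\approx1.388,\qquad b_*=\frac1{\alpha_*\log\alpha_*-\alpha_*+1}\approx14.9 .$$
Thus $\alpha(b)<\alpha_*$ exactly when $b>b_*$.

**Theorem 2.1.** *Plant a clique on $k$ uniformly random nodes of $G\sim G(N,p)$, where $k\to\infty$, $k\le N/2$, and the noise is sparse with parameter $b$. Let $\Delta$ be the maximum degree of $G$ before planting. The following hold w.h.p.*

*(a) Suppose $b<b_*$. If $k^2>\Delta+1$, then (2.1) recovers the clique for every $\gamma\ge3/k$. If $k^2\le\Delta+1$, then it fails for every $\gamma$, and also fails when the nuclear norm is replaced by any spectral penalty.*

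*(b) Suppose $b>b_*$ and fix $\varepsilon>0$. If $k^2\ge(1+\varepsilon)\alpha_*d$, then (2.1) recovers the clique for every $\gamma\ge3/k$. If $k^2\le(1-\varepsilon)\alpha_*d$, then it fails for every $\gamma$.*

To illustrate, consider two choices of $p$. For constant average degree the threshold is $k\sim\sqrt{\log N/\log\log N}$. For $p=\log N/N$ it is $k\sim\sqrt{e\log N}$. In both cases the guarantee of [6] requires $k=\Omega((\log N)^{3/2})$.

## 3 The Densest Submatrix Problem

For a binary $M\times N$ matrix $A$, let $\mathcal F=\{X:\ 0\le X\le J,\ \langle J,X\rangle=mn\}$. We compare the relaxation
$$\min_{X\in\mathcal F}\ \|X\|_*+\gamma\langle J-A,X\rangle \tag{3.1}$$
with the rank-one program
$$\min_{X\in\mathcal F}\ \langle J-A,X\rangle\quad\text{s.t.}\quad\operatorname{rank}X=1. \tag{3.2}$$
Program (2.1) is the case $M=N$, $m=n=k$ of (3.1).

The only nonzero singular value of a rank-one $X\in\mathcal F$ is $\|X\|_F\le\sqrt{mn}=\|X^*\|_F$. No spectral penalty is therefore larger at $X$ than at $X^*$. Consequently, **if (3.2) fails to recover $X^*$, then so does (3.1), with any spectral penalty and any $\gamma$.**

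**Definition 3.1.** Let the *background* $A^0$ have i.i.d. Bernoulli$(p)$ entries. Choose sets $U$ of $m$ rows and $V$ of $n$ columns uniformly at random. Obtain $A$ by changing each zero of $A^0$ in $U\times V$ to a one independently with probability $(q-p)/(1-p)$.

This is the planted dense submatrix model of [6], coupled so that $A\ge A^0$. Let $u,v$ be the characteristic vectors of $U,V$, so that $X^*=uv^T$. Write $\delta=q-p$, and let $\operatorname{kl}$ denote the relative entropy of two Bernoulli laws. For $M\le N$, define
$$d=N\min\{p,1-p\},\qquad h=d+\frac{\log M}{\log\big(e+(\log M)/d\big)}, \tag{3.3}$$
$$\Theta_0=\min\Big\{\frac{m\operatorname{kl}(q\|p)}{\log N},\ \frac{n\operatorname{kl}(q\|p)}{\log M},\ \frac{m\operatorname{kl}(p\|q)}{\log n},\ \frac{n\operatorname{kl}(p\|q)}{\log m}\Big\},\qquad \Theta=\min\Big\{\Theta_0,\frac{\delta^2mn}{h}\Big\}.$$

**Theorem 3.1.** *There are absolute constants $c,C>0$ with the following property. Consider any sequence of parameters with $0<p<q\le1$, $M\le N$, $m\le M/2$, $n\le N/2$ and $\min\{m,n\}\to\infty$.*

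*(a) If $t\ge2$ is fixed and $\Theta\ge Ct^2$, then (3.1) with $\gamma=t/(\delta\sqrt{mn})$ recovers $X^*$ w.h.p.*

*(b) If $\Theta\le c$, then w.h.p. the rank-one program (3.2) does not recover $X^*$.*

For fixed $p$ and $q$, the condition amounts to $m\gtrsim\log N$, $n\gtrsim\log M$ and $mn\gtrsim N$. In particular, the condition of [6] is not necessary.

Multiplying $m$ and $n$ by a constant $C'$ eventually multiplies $\Theta$ by at least $C'/2$. So suppose that some spectral penalty recovers an $m\times n$ block with probability bounded away from zero. Then, for an absolute constant $C'$, the nuclear norm recovers a $C'm\times C'n$ block w.h.p., provided that this block also satisfies the size restrictions.

For bicliques in sparse noise we can determine the loss exactly.

**Theorem 3.2.** *Let $M=N$, $q=1$, $m,n\le N/2$ and $\min\{m,n\}\to\infty$, and let the noise be sparse with parameter $b$. Let $\Delta$ be the largest row or column sum of $A^0$. The following hold w.h.p.*

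*(a) Program (3.2) recovers $X^*$ if and only if $mn>\Delta$.*

*(b) If $b<b_*$ and $mn>\Delta$, then (3.1) recovers $X^*$ for every $\gamma\ge3/\sqrt{mn}$.*

*(c) Suppose $b>b_*$ and fix $\varepsilon>0$. Then $\Delta=(\alpha(b)+o(1))d$. Program (3.1) recovers $X^*$ for every $\gamma\ge3/\sqrt{mn}$ if $mn\ge(1+\varepsilon)\alpha_*d$, and for no $\gamma$ if $mn\le(1-\varepsilon)\alpha_*d$.*

The ratio of the two thresholds for $mn$ is therefore $1$ below $b_*$, and asymptotically $\alpha_*/\alpha(b)>1$ above it.

## 4 Derivation of the Recovery Thresholds

By passing to subsequences, we may assume that each case distinction on the parameters has the same outcome along the whole sequence. We begin with a form of the optimality conditions of [2, 6].

**Theorem 4.1.** *Suppose that $s\in\mathbb R$ and $W$ satisfy $W^Tu=0$, $Wv=0$, $\gamma\|W\|\le1$, and*
$$W_{ij}+\frac1{\gamma\sqrt{mn}}\le A_{ij}-s\ \ \text{on } U\times V,\qquad W_{ij}>A_{ij}-s\ \ \text{elsewhere}.$$
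*Then (3.1) recovers $X^*$.*

*Proof.* The matrix $uv^T/\sqrt{mn}+\gamma W$ is a subgradient of the nuclear norm at $X^*$. For $X\in\mathcal F$ we have $\langle J,X-X^*\rangle=0$. So the objective at $X$ exceeds that at $X^*$ by at least
$$\gamma\Big\langle \frac{uv^T}{\gamma\sqrt{mn}}+W-A+sJ,\ X-X^*\Big\rangle .$$
Every term of this inner product is nonnegative. If $X\ne X^*$, then $X$ has a positive entry outside $U\times V$, and the corresponding term is positive. ∎

The following norm bound is proved in Appendix A.

**Lemma 4.2.** *For $2\le M\le N$ and $a>0$, we have $\Pr\big(\|A^0-pJ\|>C\sqrt{h+1}+a\big)\le e^{-a^2/2}$, where $C$ is absolute.*

We also record some consequences of $\Theta_0\ge1/4$, using $\operatorname{kl}(x\|y)\le(x-y)^2/(y(1-y))$. If $p\ge1/2$, then $\operatorname{kl}(q\|p)\le2\delta$, so
$$\delta m\ge\tfrac18\log N,\qquad \delta n\ge\tfrac18\log M. \tag{4.1}$$
If $q\le3/4$, then $\operatorname{kl}(p\|q)\le4\delta$. One of these two cases applies whenever $\delta<1/4$, and then
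$$\delta m\ge\tfrac1{16}\log n,\qquad \delta n\ge\tfrac1{16}\log m. \tag{4.2}$$
Hence, whatever the value of $\delta$,
$$\delta\min\{m,n\}\to\infty,\qquad \delta^2mn/\log(m+n)\to\infty. \tag{4.3}$$
By Chebyshev's inequality, the empirical density $\hat q$ of the planted block is then at most $q+\delta/8$ w.h.p.

### 4.1 Sufficiency in Theorem 3.1

For $x\in(0,1)$ and $y\in[0,1]$ we have
$$\operatorname{kl}\big(x+\tfrac18(y-x)\,\big\|\,x\big)\ge\tfrac1{256}\operatorname{kl}(y\|x). \tag{4.4}$$
To see this, let $w(\tau)$ be the variance of a Bernoulli variable with mean $x+\tau(y-x)$. Taylor's formula gives
$$\operatorname{kl}(x+\theta(y-x)\|x)=(y-x)^2\int_0^\theta\frac{\theta-\tau}{w(\tau)}\,d\tau .$$
Since $w$ is concave and nonnegative, $(1-\tau)/w(\tau)$ is nonincreasing. Therefore
$$\int_0^1\frac{1-\tau}{w}\le16\int_0^{1/16}\frac1w\le256\int_0^{1/8}\frac{1/8-\tau}{w},$$
which is (4.4).

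Let $\bar c_j$ be the average of column $j$ of $A$ over $U$, and let $\bar r_i$ be the average of row $i$ over $V$. Suppose $\Theta_0\ge512$. By Chernoff's bound, (4.4) and the union bound, w.h.p. these averages are all below $p+\delta/8$ for $j\notin V$ and $i\notin U$. They are all above $q-\delta/8$ for $j\in V$ and $i\in U$.

Let $B=A-\mathbb E[A\mid U,V]$, and take
$$W=(I-uu^T/m)\,B\,(I-vv^T/n),\qquad s=p+\delta/8 . \tag{4.5}$$
Outside the block, $W_{ij}$ equals $A_{ij}-p$, $A_{ij}-\bar c_j$ or $A_{ij}-\bar r_i$, so it exceeds $A_{ij}-s$. Inside the block,
$$W_{ij}=A_{ij}-\bar r_i-\bar c_j+\hat q\le A_{ij}-s-\delta/2,$$
while $1/(\gamma\sqrt{mn})=\delta/t\le\delta/2$.

It remains to bound $\|W\|\le2\|A^0-pJ\|+\|A[U,V]-qJ\|$. If $q=1$, the last term vanishes. Otherwise
$$q(1-q)\max\{m,n\}\le\frac{\delta^2\max\{m,n\}}{\operatorname{kl}(p\|q)}\le\frac{\delta^2mn}{\Theta_0\log\max\{m,n\}} .$$
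Lemma 4.2, applied to the block or its transpose, and (4.3) show that the last term is $o(\delta\sqrt{mn})$ w.h.p. A second application gives
$$\|W\|\le2C\sqrt h+o(\delta\sqrt{mn}).$$
This is at most $1/\gamma$ when $\Theta/t^2$ exceeds a large constant, and Theorem 4.1 applies. ∎

### 4.2 Necessity in Theorem 3.1

**Case 1: $\Theta_0\le1/4$.** Suppose that, within the rows $U$, some column of $V$ has at most $z$ ones and some other column has at least $z$. Exchanging the two gives a second solution of (3.2) that is at least as good as $X^*$.

By the data processing inequality, $P(E)\ge1/2$ implies $Q(E)\ge\frac14e^{-2\operatorname{KL}(P\|Q)}$.

- If $m\operatorname{kl}(q\|p)\le\frac14\log N$, let $z$ be a median of $\operatorname{Bin}(m,q)$. Each of the $N-n\ge N/2$ outside columns has at least $z$ ones with probability at least $\frac14N^{-1/2}$. Each inside column has at most $z$ ones with probability at least $\frac12$.
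- If $m\operatorname{kl}(p\|q)\le\frac14\log n$, let $z$ be a median of $\operatorname{Bin}(m,p)$. The two probabilities are now at least $\frac12$ and $\frac14n^{-1/2}$.

The columns are independent, so in both cases an exchange exists w.h.p. The other two terms of $\Theta_0$ are handled by exchanging rows.

In the remaining cases, $\Theta_0>1/4$ and $\delta^2mn\le ch$. Put $q'=\min\{1,q+\delta\}$, so that $\hat q\le q'$ w.h.p. It suffices to find a submatrix $S\times T$ of $A^0$ with $|S|=j<m$ rows, area at least $mn$ and density at least $q'$. Its indicator matrix, multiplied by $mn/(j|T|)$, is then feasible for (3.2), differs from $X^*$, and is at least as good.

**Case 2: $d\ge(\log M)/100$ or $p\ge1/2$.** Let $\sigma^2=p(1-p)$. We have $h\le d+\log M$. If $p\ge1/2$, then (4.1) gives $\log M=o(\delta^2mn)$. So in either event $\delta^2mn\le202c\,\sigma^2N$.

We claim that there is a positive integer $j=o(m)$ with
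$$j\pi_j\ge c_0\sigma^2/\delta^2,\qquad \pi_j=\Pr(\operatorname{Bin}(j,p)\ge q'j), \tag{4.6}$$
where $c_0>0$ is absolute. Let $C_0$ be a large constant.

- If $\delta\le\sigma^2/C_0$, take $j=\lfloor\sigma^2/(4\delta^2)\rfloor$. Then $j\sigma^2\ge C_0^2/8$ and $q'j\le pj+\sigma\sqrt j$. The Berry–Esseen theorem gives $\pi_j\ge1/10$. Also $j=o(m)$, because $m\delta^2/\sigma^2\ge m\operatorname{kl}(q\|p)\ge\frac14\log N$.
- If $\delta>\sigma^2/C_0$ and $p\le1/2$, then $\delta\le q'\le(2C_0+2)\delta$. Take $j=\lfloor1/q'\rfloor$. Then $\pi_j\ge1-(1-p)^j\ge jp/2$, so $j\pi_j\ge p/(8q'^2)$.
- If $\delta>\sigma^2/C_0$ and $p>1/2$, take $j=\lfloor1/(2(1-p))\rfloor$. Then $\pi_j\ge p^j\ge1/2$, so $j\pi_j\ge1/(16\sigma^2)\ge\sigma^2/(16C_0^2\delta^2)$.

In the last two cases, $j\le1/\delta=o(m)$ by (4.3). This proves the claim.

Let $S$ be the first $j$ rows, and let $T$ be the set of columns with at least $q'j$ ones in $S$. Then $|T|$ is binomial. If $c$ is small, (4.6) shows that its mean is at least $2mn/j$, which tends to infinity. Thus $j|T|\ge mn$ w.h.p.

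**Case 3: $d<(\log M)/100$ and $p<1/2$.** Let $h_1=h-d$. Here $d\le h_1\le\log M$, so $\delta^2mn\le2ch_1$, and $h_1\to\infty$ by (4.3).

We must have $\delta\ge M^{-1/4}$. Otherwise (4.3) gives $m\ge M^{1/4}$, and (4.2) gives $\delta^2mn/\log M\to\infty$, a contradiction. It follows that $p\le\delta$ and $q'\le3\delta$.

Take $j=\lfloor1/q'\rfloor$ and $z=\lfloor h_1/4\rfloor$. Then $j=o(m)$ and $1/(6\delta)\le j\le M^{1/4}$. Since $z\log(z/d)\le\frac14\log M$, a given row has at least $z$ ones with probability at least
$$\binom Nzp^z(1-p)^N\ge(d/z)^ze^{-2d}\ge M^{-1/2}.$$
So w.h.p. there is a set $S$ of $j$ such rows. Choose a set $T$ of $jz\le N$ columns that contains $z$ ones of each of these rows. The density of $S\times T$ is at least $1/j\ge q'$. Its area is $j^2z\ge h_1/(288\delta^2)$, which is at least $mn$ if $c$ is small. ∎

### 4.3 A certificate for sparse noise

We treat Theorems 2.1 and 3.2 together. In the *graph case*, $G=G(N,p)$, $U=V$ is the clique, $m=n=k$, and $\Delta'=\Delta+1$. In the *bipartite case*, $G$ is the bipartite graph of $A^0$ and $\Delta'=\Delta$. Let $A_G$ be the symmetric adjacency matrix of $G$. We call the nodes of $U\cup V$ *planted*.

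Define $D>d$ by
$$D\log(D/d)-D+d=\log N .$$
Then $D\le\max\{e^2d,\log N\}$, and $D\to\infty$ because $d\ge N^{-o(1)}$. Moreover $d/D\to\lambda$, where $\lambda=0$ if $b=0$ and $\lambda=1/\alpha(b)$ otherwise. Hence $\alpha_*\lambda<1$ when $b<b_*$, and $\alpha_*\lambda>1$ when $b>b_*$.

The next lemma is proved in Appendix B.

**Lemma 4.3.** *There are constants $C_1$ and $\eta\in(0,1-\lambda)$ with the following property. Fix $R$ and $0<\epsilon<1-\lambda-\eta$. Call a node $x$* irregular *if $|\deg x-d|>\epsilon D$, and a* hub *if $\deg x\ge(1-\eta)D$. Then, for some constant $K$, w.h.p.:*

1. *$\Delta=(1+o(1))D$ and $\|A_G-\mathbb EA_G\|\le C_1\sqrt D$.*
2. *No connected subgraph on at most $R$ nodes has more edges than nodes.*
3. *Every ball of radius $R$ contains at most $K$ irregular nodes and at most one hub.*
4. *If $m+n=O(\log N)$, the planted nodes are at distance more than $R$ in $G$ from each other and from all irregular nodes.*

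Hubs are irregular once $N$ is large. Put
$$r=\max\{\sqrt{1-\eta},\sqrt{\alpha_*\lambda}\}.$$

**Proposition 4.4.** *Suppose $m+n=O(\log N)$, and fix $\kappa>0$. W.h.p. there is a matrix $W$ such that*

- *$W^Tu=0$, $Wv=0$, and $W=0$ on $U\times V$;*
- *$W_{ij}\ge1$ at every one of $A$ outside $U\times V$, and $W_{ij}\ge-1$ everywhere;*
- *$\|W\|\le\max\{\sqrt{\Delta'},(1+\kappa)^3r\sqrt D\}$.*

The hubs will contribute exactly $\sqrt{\Delta'}$. On the rest of the graph we use an approximation to the sign of a weighted adjacency matrix.

For $a\ge0$, let $\mu_a$ be the spectral measure, at the first coordinate, of the infinite tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt a,\sqrt\lambda,\sqrt\lambda,\dots$. It is symmetric, has variance $a$, and is supported where $|x|\le2\sqrt{\max\{a,\lambda\}}$. Its moments satisfy
$$M_0(a)=1,\quad M_1(a)=0,\quad M_\ell(a)=a\sum_{i+j=\ell-2}M_i(\lambda)M_j(a). \tag{4.7}$$
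In particular, $\mu_\lambda$ is the semicircle law of variance $\lambda$. For a $C^1$ function $g$, write $g[x,y]=(g(x)-g(y))/(x-y)$, with $g[x,x]=g'(x)$, and put
$$\psi_g(a)=\iint g[x,y]\,d\mu_a(x)\,d\mu_\lambda(y).$$

**Lemma 4.5.** *There are $L\ge1$, $\xi\in(0,1/4)$ and an odd polynomial $g$ such that $|g(x)|\le1+\kappa$ for $|x|\le(C_1+2)L^2$, and*
$$(1+\kappa)r\,\psi_g(\lambda)\ge1+2\xi,\qquad (1+\kappa)rL\,\psi_g(a)\ge1+2\xi\quad\text{for }0\le a\le(1-\eta)L^2 .$$

*Proof.* Let $f(x)=x/(|x|+\zeta)$ with $0<\zeta\le1$. For $x,y\ge0$ not both zero,
$$\frac{f[x,y]+f[x,-y]}2=\frac{xy+\zeta(x+y)}{(x+\zeta)(y+\zeta)(x+y)}\ge\frac1{x+y+\zeta},$$
and $f[0,0]=1/\zeta$. By symmetry and Jensen's inequality, $\psi_f(a)\ge1/(\sqrt a+\sqrt\lambda+\zeta)$. Thus
$$L\psi_f(a)\ge\frac1{\sqrt{1-\eta}+2/L}$$
on the stated range. For large $L$ this exceeds $1/((1+\kappa)r)$.

If $\lambda=0$, then $\psi_f(\lambda)=1/\zeta$. If $\lambda>0$, then (4.7) gives $\psi_g(\lambda)=\lambda^{-1}\int xg\,d\mu_\lambda$ for polynomials $g$, and hence for all $C^1$ functions. As $\zeta\to0$,
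$$\psi_f(\lambda)\to\frac1\lambda\int|x|\,d\mu_\lambda=\frac{8}{3\pi\sqrt\lambda}=\frac1{\sqrt{\alpha_*\lambda}}\ge\frac1r .$$
So in either case $\psi_f(\lambda)>1/((1+\kappa)r)$ for small $\zeta$.

Finally, take an odd polynomial $g$ that is close enough to $f$ in $C^1$ on the stated interval. This interval contains the supports of all the measures involved. ∎

*Proof of Proposition 4.4.* Fix $L,\xi,g$ as above, and let $R=\deg g+2$. Apply Lemma 4.3 with $5R$ in place of $R$ and with a small $\epsilon$, chosen below.

**Step 1: pruning and weighting.** Obtain $G_0$ from $G$ by deleting all edges at hubs. Let $E'$ consist of the edges of $G_0$ that join two irregular nodes or lie on a cycle of length at most $2R+1$. Put $G_1=G_0-E'$. By Lemma 4.3, each node meets at most $K+2$ edges of $E'$, so the adjacency matrix $A_{E'}$ has norm at most $K+2$. Every ball of radius $R$ in $G_1$ is a tree.

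Give weight $\omega_x=0$ to hubs, $\omega_x=L$ to the other irregular nodes, and $\omega_x=1$ to regular nodes. With $\Omega=\operatorname{Diag}(\omega)$, define
$$H=\frac{\Omega A_{G_1}\Omega}{\sqrt D},\qquad \widetilde H=H-\frac{\Omega(\mathbb EA_G)\Omega}{\sqrt D}=\frac{\Omega(A_G-\mathbb EA_G-A_{E'})\Omega}{\sqrt D}.$$
Then $\|\widetilde H\|\le(C_1+1)L^2$. The entries of $\widetilde H-H$ are $O(p)$, and both $H$ and $\widetilde H-H$ have absolute row sums $O(\log N)$. Expanding powers shows that every entry of $g(\widetilde H)-g(H)$ has absolute value at most $N^{-1+o(1)}$.

The entries of $g(H)$ are given by the following lemma, proved in Appendix C. Put $a_x=\lambda$ if $x$ is regular, and $a_x=L^2\deg_G(x)/D$ if $x$ is irregular and not a hub.

**Lemma 4.6.** *If $xy$ is an edge of $G_1$ and $y$ is regular, then*
$$g(H)_{xy}=\omega_xD^{-1/2}\big(\psi_g(a_x)+O(\epsilon)+o(1)\big).$$
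*If $x,y$ are at distance $j$ in $G_1$, then $g(H)_{xy}=O(D^{-j/2})$, and this entry vanishes if $j$ is even or $j>R$. The estimates are uniform in $x,y$, and the implied constants depend only on $L$ and $g$.*

**Step 2: a certificate away from the hubs.** Let $Z_1=(1+\kappa)r\sqrt D\,g(\widetilde H)$. Every edge of $G_1$ has a regular endpoint. So, by Lemmas 4.5 and 4.6, we can fix $\epsilon$ so small that $Z_1\ge1+\xi$ on the edges of $G_1$. All other entries of $Z_1$ are $o(1)$.

To $Z_1$ add $2A_{E'}$, and add $2$ to the diagonal at every node that is neither a hub nor planted. Then replace by zero every entry with two planted indices. These $O(\log^2N)$ entries were at most $N^{-1+o(1)}$ in absolute value. The resulting symmetric matrix $Z$ has the following properties.

- Its rows at hubs vanish, and $\|Z\|\le(1+\kappa)^2r\sqrt D+O(1)$.
- It is at least $1+\xi$ on the edges of $G_0$, and on the diagonal away from hubs and planted nodes.
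- Its entries are $O(1)$ and at least $-o(1)$.
- If $x,y$ are at distance more than $R$ in $G_0$, then $|Z_{xy}|\le N^{-1+o(1)}$.

**Step 3: orthogonality.** Let $\mathcal T$ consist of $U$, $V$ and the neighborhoods $\Gamma(x)$ of the hubs. Distinct members of $\mathcal T$ are disjoint, none contains a hub, and their sizes tend to infinity. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of their characteristic vectors.

For any node $z$ and any $T\in\mathcal T$, at most two nodes of $T$ lie within distance $R$ of $z$ in $G_0$. For $U$ and $V$ this follows from Lemma 4.3(4). For $T=\Gamma(x)$, three paths from $z$ to distinct nodes of $T$, together with $x$, would contradict Lemma 4.3(2). Hence
$$\sum_{y\in T}|Z_{zy}|=O(1).$$

Multiplication by $\Pi$ subtracts averages over the sets $T$. So $Z\Pi-Z$ and its transpose are $o(1)$ entrywise. Since $\Pi$ has absolute row sums at most $2$, the same is true of
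$$\Pi Z\Pi-Z=\Pi(Z\Pi-Z)+(\Pi Z-Z).$$
The matrix $\Pi Z\Pi$ still vanishes on the rows of hubs and on pairs of planted nodes.

**Step 4: restoring the hubs.** For a hub $x$, let $w_x$ be the characteristic vector of $\Gamma(x)$, and put $S_x=e_xw_x^T+w_xe_x^T$. In the graph case, add $e_xe_x^T-w_xw_x^T/\deg x$ to $S_x$. In the orthonormal basis $e_x,\ w_x/\sqrt{\deg x}$, the matrix $S_x$ is
$$\begin{pmatrix}0&\sqrt{\deg x}\\ \sqrt{\deg x}&0\end{pmatrix}\quad\text{or}\quad\begin{pmatrix}1&\sqrt{\deg x}\\ \sqrt{\deg x}&-1\end{pmatrix},$$
respectively. Its norm is at most $\sqrt{\Delta'}$.

These planes are orthogonal to one another, to $u$ and $v$, and to the range of $\Pi Z\Pi$. The norm of
$$W=\Pi Z\Pi+\sum_{x\text{ hub}}S_x$$
is therefore the largest norm of a summand. The matrix $W$ equals $1$ on the edges at hubs and, in the graph case, on the diagonal at hubs. Elsewhere it equals $Z+o(1)$. It annihilates $u$ and $v$, and it vanishes on $U\times V$.

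This is the required matrix in the graph case. In the bipartite case, take its block indexed by the rows and columns of $A$. ∎

### 4.4 Proof of Theorems 2.1 and 3.2

Since $\langle J-A,X^*\rangle=0$, recovery for one value of $\gamma$ implies recovery for all larger values. We use Theorem 4.1 with $\gamma=3/\sqrt{mn}$ and $s=2/3$. Its condition inside the block holds whenever $W$ vanishes there.

**Large blocks.** Suppose $mn\ge C_2D$ for a large constant $C_2$. Let $B$ equal $A-pJ$ outside the block and zero inside it, and define $W$ as in (4.5). Then $\|W\|=O(\sqrt D)$ by Lemma 4.3(1), so $\gamma\|W\|\le1$. Moreover,
$$\Pr(\operatorname{Bin}(m,p)\ge2m/3)\le2^mp^{2m/3}\le N^{-2},$$
and likewise for $n$. Hence w.h.p. all the outside averages $\bar c_j,\bar r_i$ are below $2/3$, and Theorem 4.1 applies. Program (3.2) then recovers $X^*$ as well.

From now on, assume $mn\le C_2D$. In particular $m+n=O(\log N)$.

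**Success of the relaxation.** Let $W$ be given by Proposition 4.4, and suppose $\|W\|^2<mn$. Choose $\theta\in(1,2)$ with $\theta\|W\|\le\sqrt{mn}$. Then $\theta W/3$ satisfies the hypotheses of Theorem 4.1.

If $b<b_*$, then $r<1$. For small $\kappa$ we obtain $\|W\|^2\le\Delta'$, so $mn>\Delta'$ suffices.

If $b>b_*$, then $r>1$ and $r^2D\sim\alpha_*d$. For small $\kappa$ we obtain $\|W\|^2\le(1+\varepsilon/2)\alpha_*d$, so $mn\ge(1+\varepsilon)\alpha_*d$ suffices.

**Failure caused by a star.** Some row or column of $A$ has at least $\Delta'$ ones. If $mn\le\Delta'$, the indicator matrix of $mn$ of them is a second optimal solution of (3.2). So every spectral penalty fails.

**Failure caused by the whole background.** Suppose $b>b_*$. Let $A^0$ denote the $N\times N$ adjacency or biadjacency matrix of $G$. Since $d\to\infty$, the centered and normalized entries satisfy Lindeberg's condition. By the Wigner and Marchenko–Pastur theorems [4], the empirical law of the singular values of $(A^0-\mathbb EA^0)/\sqrt d$ converges to that of $|x|$, where $x$ is standard semicircular. These singular values are bounded, by Lemma 4.3(1), and $\|\mathbb EA^0\|_*=O(d)$. Thus, w.h.p.,
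$$\|A^0\|_*=\Big(\frac8{3\pi}+o(1)\Big)N\sqrt d,\qquad\langle J,A^0\rangle=(1+o(1))Nd .$$
The matrix $X=mn\,A^0/\langle J,A^0\rangle$ is feasible and satisfies $\langle J-A,X\rangle=0$. Its nuclear norm is $(1+o(1))\,mn/\sqrt{\alpha_*d}$. This is less than $\sqrt{mn}=\|X^*\|_*$ when $mn\le(1-\varepsilon)\alpha_*d$.

**Success of the rank-one program.** Consider the bipartite case with $mn>\Delta$. The support of an optimal solution of (3.2) is a biclique of $A$ with at least $mn$ edges.

This biclique is not a star. Indeed, after planting, a planted node has degree at most $d+\epsilon D+\max\{m,n\}$, which is less than $\Delta$ because $\max\{m,n\}=o(D)$. The other degrees are unchanged.

It is not contained in $G$, since it would then contain $K_{2,3}$, contrary to Lemma 4.3(2). So it has an edge in $U\times V$. If it also had an edge outside $U\times V$, the two would lie on a common $4$-cycle. That cycle would contain a path of $G$ of length at most $3$ between distinct planted nodes, contrary to Lemma 4.3(4).

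The support therefore lies in $U\times V$, and the solution is $X^*$. ∎

## 5 Conclusions

Under the size restrictions of Theorem 3.1, we have characterized recovery by the relaxation of [6] up to an absolute constant, and shown that no spectral penalty gains more than a constant. For planted bicliques in square matrices with sparse noise, no spectral penalty gains anything when $b<b_*$, while a rank-one constraint does gain when $b>b_*$.

These lower bounds concern formulations that know the block only through its area. They do not apply to programs that enforce its shape, and they are not statements of computational hardness. We have not settled the critical case $b=b_*$, or determined the exact loss when $q<1$ or $M\ne N$.

## Appendix A. Proof of Lemma 4.2

Exchanging zeros and ones, we may assume $p\le1/2$, so that $d=Np$. We use Seginer's theorem [16, Theorem 1.1]. It states that the expected spectral norm of a matrix with i.i.d. centered entries is at most an absolute constant times the expected largest Euclidean norm of a row or column.

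The squared norm of a row or column of $A^0-pJ$ is at most $d$ plus its number of ones. For $z\ge1$, some row or column has at least $z$ ones with probability at most
$$M(ed/z)^z+N(eMp/z)^z\le2M(ed/z)^z .$$
Put $x=(\log M)/d$, so that $h=d\,(1+x/\log(e+x))$. If $z$ is at least a large constant times $h+1$, then $z/(ed)\ge\sqrt{e+x}$ and $z\log(e+x)\ge4\log M$. The probability above is then at most $2e^{-z/4}$. Hence $\mathbb E\|A^0-pJ\|\le C\sqrt{h+1}$.

A convex $1$-Lipschitz function of independent variables in $[0,1]$ exceeds its mean by $a$ with probability at most $e^{-a^2/2}$ [7, Theorem 6.10]. This gives the lemma. ∎

## Appendix B. Proof of Lemma 4.3

Let $Y\sim\operatorname{Bin}(N',p)$ with $N'=(1+o(1))N$. Chernoff's bound and Stirling's formula give, for fixed $\theta>\lambda$,
$$\Pr(Y\ge\theta D)=N^{-\iota(\theta)+o(1)},\qquad\iota(\theta)=\lim\frac{\theta D\log(\theta D/d)-\theta D+d}{\log N}.$$
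Rounding $\theta D$ to an integer is harmless, because $\log(D/d)=o(\log N)$.

Here $\iota(\theta)=\theta$ if $b=0$. Otherwise $\iota(\theta)=b(\theta\alpha\log(\theta\alpha)-\theta\alpha+1)$, with $\alpha=\alpha(b)$. In both cases $\iota$ is continuous, positive and strictly increasing on $(\lambda,\infty)$, and $\iota(1)=1$. Choose $\eta\in(0,1-\lambda)$ with $\iota(1-\eta)>1/2$.

The event $Y\le d-\epsilon D/2$ is eventually empty if $b=0$. It has polynomially small probability if $b>0$. Thus, for some $c=c(\epsilon)>0$,
$$\Pr(|Y-d|>\epsilon D/2)\le N^{-c}.$$

**(1)** The upper bound on $\Delta$ follows from the union bound. For the lower bound, take a set of $\lfloor N/\log N\rfloor$ nodes, all on one side in the bipartite case. Their numbers of neighbors outside the set are independent binomial variables of the above form.

We have $h=O(D)$, since $d\le D=O(\log N)$ and $\log N\le D\log(D/d)$. Lemma 4.2 now gives the norm bound in the bipartite case. In the graph case, $A_G-\mathbb EA_G=T+T^T$, where $T$ is the strictly upper triangular part of a matrix with i.i.d. centered entries. By Jensen's inequality, $\mathbb E\|T\|$ is at most the expected norm of that matrix, and the concentration bound of Appendix A applies to $\|T\|$.

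**(2)** For fixed $j$, the expected number of subgraphs with $j$ nodes and $j+1$ edges is $O(N^jp^{j+1})=N^{-1+o(1)}$.

**(3)** Any $K$ nodes in a ball of radius $R$ lie on a tree in $G$ with at most $KR+1$ nodes. The expected number of such trees is at most $N^{1+o(1)}$. Given a tree, the numbers of neighbors that its nodes have outside it are independent binomial variables. They differ from the degrees by $O(1)=o(D)$.

The probability of $K$ irregular nodes in one ball is therefore at most $N^{1-cK+o(1)}$, which tends to zero for large $K$. The probability of two hubs in one ball is at most $N^{1-2\iota(1-\eta)+o(1)}$, which also tends to zero.

**(4)** By Markov's inequality, w.h.p. there are at most $N^{1-c/2}$ irregular nodes. By (1), every ball of radius $R$ has $N^{o(1)}$ nodes. The $O(\log N)$ planted nodes are uniformly random and independent of $G$, so a union bound completes the proof. ∎

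## Appendix C. Proof of Lemma 4.6

The weight of a walk in $G_1$ is the product of the entries of $H$ along it. Let $c_\ell(x;y)$ be the total weight of the closed walks of length $\ell$ at $x$ that avoid the edge $xy$. We allow $y=\emptyset$, so that $c_\ell(x;\emptyset)=(H^\ell)_{xx}$.

Balls of radius $R$ are trees. Splitting a walk at its first return to $x$ gives, for $2\le\ell\le R$,
$$c_\ell(x;y)=\sum_{z\ne y}H_{xz}^2\sum_{i+j=\ell-2}c_i(z;x)\,c_j(x;y), \tag{C.1}$$
with $c_0=1$ and $c_1=0$. Since $\sum_zH_{xz}^2\le2L^4$, all these quantities are bounded in terms of $L$ and $R$.

Let $x$ be a node that is not a hub. It loses at most $K+3$ edges in passing from $G$ to $G_1$, and it has at most $K$ irregular neighbors. The irregular $z$ therefore contribute $o(1)$ to (C.1), while
$$\sum_{z\ne y,\ z\text{ regular}}H_{xz}^2=\frac{\omega_x^2\,(\deg_Gx-O(K))}{D}=a_x+O(\epsilon)+o(1).$$
Comparing (C.1) with (4.7), we obtain by induction on $\ell$ that
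$$c_\ell(x;y)=M_\ell(a_x)+O(\epsilon)+o(1).$$

Now let $x\ne y$ be at distance at most $R$, and let $xx'$ be the first edge of the shortest path from $x$ to $y$. Every walk of length $\ell\le R$ from $x$ to $y$ crosses this edge. Splitting at the first crossing gives
$$(H^\ell)_{xy}=H_{xx'}\sum_{i+j=\ell-1}c_i(x;x')\,(H^j)_{x'y}. \tag{C.2}$$
If $x'=y$ and $y$ is regular, the right-hand side is
$$\omega_xD^{-1/2}\Big(\sum_{i+j=\ell-1}M_i(a_x)M_j(\lambda)+O(\epsilon)+o(1)\Big).$$
The sum is $\psi_g(a_x)$ for the monomial $g$ of degree $\ell$. The first assertion follows by linearity.

Iterating (C.2) gives a factor $O(D^{-1/2})$ for each edge of the shortest path. Finally, $g$ is odd and has degree less than $R$, and a walk of odd length in a tree ends at odd distance from its start. This gives the second assertion. ∎
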